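# A Threshold for the Optimality of Finite-Difference Methods on High-Dimensional Functions with Bounded Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f:\mathbb{R}^n\to\mathbb{R}$ have an $L$-Lipschitz gradient and initial optimality gap at most $\Delta$. Finite-difference gradient methods find an $\epsilon$-approximate stationary point with $\mathcal{O}(nT)$ exact function values, where $T=L\Delta\epsilon^{-2}$. This paper determines when that bound is optimal if also $\|\nabla f\|\le G$, assuming that $G/\epsilon$ and $T$ exceed an absolute constant and that $n\gtrsim T^2\ln T$. It is optimal up to a constant factor if and only if $G/\epsilon\gtrsim\sqrt{\ln T}$. More precisely, with $\theta=(\epsilon/G)\sqrt{\ln T}$, every randomized method needs $\Omega(nTe^{-C\theta^2})$ evaluations, while a deterministic method, which is given $L$ and $\epsilon$, needs only $\mathcal{O}(nTe^{-c\theta})$ in every dimension. The lower bound extends the range in which $\Omega(nT)$ is known from $T\lesssim G^2/\epsilon^2$ to $\ln T\lesssim G^2/\epsilon^2$. The method combines forward differences with recursive pattern moves, accepted by a quadratic regularization test.

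**Keywords:** Nonconvex Optimization; Derivative-Free Methods; Finite Differences; Lower Complexity Bounds

## 1 Introduction

The problem of interest is

$$\min_{x\in\mathbb{R}^n} f(x),$$

where $f$ is smooth, possibly nonconvex, and accessible only through its exact values. Starting from $x_0$, a method must return a point $x$ with

$$\|\nabla f(x)\|\le\epsilon. \tag{1}$$

Suppose that $\nabla f$ is $L$-Lipschitz and $f(x_0)-\inf f\le\Delta$, and write $T=L\Delta\epsilon^{-2}$.

Direct search reaches (1) with $\mathcal{O}(n^2\epsilon^{-2})$ evaluations, as shown by Vicente [10]. Nesterov and Spokoiny [8] obtained linear dependence on $n$ with random directions. Grapiglia [3] obtained it deterministically, combining finite differences with quadratic regularization. With suitable parameters, the last two bounds are $\mathcal{O}(nT)$. Matching lower bounds in high dimension were recently proved by Xia and Yuan [11] for randomized methods, and by Peng, Tang and Jia [9] for deterministic ones.

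These lower bounds build on the chains of Carmon *et al.* [2], whose gradients reach a size of order $\epsilon\sqrt{T}$. If $\|\nabla f\|\le G$, the exact-value bound of [11] is only

$$\Omega\left(n\min\{T,G^2/\epsilon^2\}\right). \tag{2}$$

It stops growing once $L\Delta>G^2$, as happens for distant starting points and for accurate smoothings of Lipschitz functions. The dependence on $\Delta$ beyond this cap is listed as an open problem in [11]. In a stochastic oracle model, that work extends the linear range to any fixed power of $G/\epsilon$ and proves logarithmic growth afterwards.

This paper locates the end of the linear range for exact values. Let

$$\theta=\frac{\epsilon}{G}\sqrt{\ln T},$$

and let $FE^*$ be the least number of evaluations with which some randomized method achieves (1), with probability at least $1/2$, on every function of the class. It is shown that there are absolute constants $c,C>0$ such that, if $G\ge C\epsilon$, $T\ge C$ and $n\ge CT^2\ln T$, then

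$$c\,nT\,e^{-C\theta^2}\ \le\ FE^*\ \le\ C\,nT\,e^{-c\theta}. \tag{3}$$

Under these conditions, (3) has three consequences.

- The bound $\mathcal{O}(nT)$ is optimal for $T$ up to $\exp(G^2/\epsilon^2)$, an exponentially larger range than in (2).
- This range is sharp: when $\theta\to\infty$, a deterministic method uses $o(nT)$ evaluations.
- Even for fixed $G/\epsilon$, the cost is $\Omega(nT^{1-C\epsilon^2/G^2})$, whereas (2) gives only $\Omega(n)$.

With a gradient oracle, (3) holds without the factor $n$, so the same threshold governs the optimality of gradient descent. The two sides of (3) do not match when $\theta\to\infty$.

Several ingredients come from earlier work. Pattern moves are due to Hooke and Jeeves [5]. The principle that a curve of controlled length cannot bend at every scale is familiar from Jones [6]. The lower bound uses minima of shifted coordinates [7], local smoothing in the spirit of [4], and the random rotation and compression map of [2]. The moving well and the gates that produce the factor $n$ are adapted from [11], where chains are also nested. The new ingredients are a tree function whose gradient norm varies by a factor of only $\mathcal{O}(\sqrt{\ln T})$, a composition rule that does not increase this factor, and the analysis of recursive pattern moves.

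Section 2 collects the auxiliary results. Section 3 describes and analyzes the method. Section 4 proves the lower bound.

## 2 Auxiliary Results

Norms are Euclidean unless indicated otherwise, and $c,C$ denote positive absolute constants that may change between occurrences. The following assumptions define the function class:

**A1.** $\|\nabla f(y)-\nabla f(x)\|\le L\|y-x\|$ for all $x,y\in\mathbb{R}^n$.

**A2.** $f(x_0)-f(x)\le\Delta$ for all $x\in\mathbb{R}^n$.

**A3.** $\|\nabla f(x)\|\le G$ for all $x\in\mathbb{R}^n$.

The first lemma records the effect of one finite-difference step.

**Lemma 2.1.** *Under A1, let $h=\epsilon/(2\sqrt nL)$ and*

$$g_i=\frac{f(x+he_i)-f(x)}{h},\qquad i=1,\dots,n. \tag{4}$$

*If $\|g\|\le3\epsilon/4$, then (1) holds. Otherwise, $s=-\epsilon g/(2L\|g\|)$ satisfies $f(x)-f(x+s)\ge\epsilon^2/(8L)$.*

*Proof.* By A1, $\|g-\nabla f(x)\|\le\sqrt nLh/2=\epsilon/4$, which gives the first claim. In the second case $\langle\nabla f(x),g/\|g\|\rangle\ge\epsilon/2$, so the decrease is at least $\epsilon^2/(4L)-\epsilon^2/(8L)$. □

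The next lemma is the core of the lower bound. It provides a function that discloses $2^d-1$ coordinates one at a time, while its gradient is supported on only $\mathcal{O}(d)$ of them. Set $\eta=1/100$.

**Lemma 2.2.** *Let $d\ge1$ be an integer and $m=2^d-1$. There is a function $\tau:\mathbb{R}^m\to[0,8m]$, nondecreasing in each coordinate, with the following properties.*

*(a) $\|\nabla\tau\|\le2$, $\nabla\tau$ is $200\pi$-Lipschitz, and $\langle\nabla\tau(x),x\rangle\le18m$.*

*(b) If $x_a\ge-\eta$ for all $a$ and $\tau(x)\le7m$, then $\|\nabla\tau(x)\|\ge1/\sqrt{6d}$.*

*(c) Let $k\le m$. On $X_k=\{x:x_a\le\eta\text{ for all }a\ge k\}$, the function $\tau$ is at most $k+1/10$ and depends only on $x_1,\dots,x_k$. If $x,x'\in X_k$ share their first $k-1$ coordinates, then either $\tau(x)=\tau(x')$ or both values lie in $[k-1/10,k+1/10]$.*

*Proof.* Label the nodes of the complete binary tree with $d$ levels by $1,\dots,m$ in post-order. The subtree of a node $a$ is then an interval $\{s_a,\dots,a\}$. Write $\bar x_a=\max\{x_a,-2\eta\}$. For a leaf, let $V_a=a+\bar x_a$. For a node with children $a',a''$, let

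$$V_a=\min\Big\{a+\bar x_a,\ \max\big\{s_a-1+2\bar x_a,\ \min\{V_{a'},V_{a''}\}\big\}\Big\}. \tag{5}$$

By induction, $V_a$ is nondecreasing, is $2$-Lipschitz in $\|\cdot\|_\infty$, and satisfies $V_a\ge s_a-2\eta$. Define

$$\tau(x)=E\left[\min\{V_m(x+\xi),8m\}\right],$$

where the $\xi_a$ are independent with density $\eta^{-1}\cos^2(\pi t/(2\eta))$ on $[-\eta,\eta]$. For fixed $x$, the integrand oscillates by at most $4\eta$.

(a) Almost surely, the gradient of the integrand is $0$, $e_a$ or $2e_a$ for some $a$, and in the last two cases $x_a\le8m+1$. This gives the first and third bounds. The one-dimensional density has Fisher information $\pi^2/\eta^2$. By independence and Cauchy–Schwarz, the joint density $p$ satisfies $\int|\partial_ep|\le\pi/\eta$ for every unit vector $e$. Hence $\nabla\tau$ is $(2\pi/\eta)$-Lipschitz.

(b) Almost surely, neither the floor $-2\eta$ nor the cap $8m$ is active at $y=x+\xi$, and the affine pieces in (5) take distinct values. Thus $v=V_m(y)$ equals a piece belonging to a unique node $a$. Every proper ancestor $b$ of $a$ inherits the value $v$ from a child, and so

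$$b+y_b\ \ge\ v\ \ge\ s_b-1+2y_b.$$

Eliminating $y_b$ gives $v\le s_b+2m_b-1$, where $m_b=b-s_b+1\ge3$ is the size of the subtree. Also $v\ge s_b-2\eta$ and $|v-\tau(x)|\le4\eta$. Therefore

$$\tau(x)-2m_b\le s_b\le\tau(x)+1.$$

On a given level the numbers $s_b$ are at least $m_b$ apart, so at most three nodes per level satisfy this condition, which does not involve $\xi$. The node $a$ is the root or a child of one of them. Consequently $\nabla\tau(x)$ has at most $6d$ nonzero entries. They are nonnegative and sum to at least one, which proves (b).

(c) Let $x\in X_k$ and $y=x+\xi$. For $a\ge k$ we have $s_a-1+2\bar y_a<s_a-2\eta$, so the second piece in (5) can be deleted. The set $\{a\ge k\}$ is closed under taking ancestors. Unfolding (5) therefore gives

$$V_m(y)=\min\{k+\bar y_k,\ Z(y_1,\dots,y_{k-1})\},$$

where $Z$ is the minimum of $V_b$ over the nodes $b<k$ whose parent is at least $k$ ($Z=\infty$ if $k=1$). This proves the first assertion. If $Z\le k-2\eta$ for every $\xi$, then $\tau(x)=\tau(x')$. Otherwise $Z\ge k-6\eta$ for every $\xi$, and both values lie in $[k-6\eta,k+2\eta]$. □

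The last auxiliary result is a standard bound on locating a random vector by linear measurements.

**Lemma 2.3.** *Let $v$ be uniform on the unit sphere of $\mathbb{R}^p$. For $r=1,\dots,q\le p$, let $w_r$ be a function of $\langle w_1,v\rangle,\dots,\langle w_{r-1},v\rangle$. Then the probability that $\|w_r-v\|<1/4$ for some $r$ is at most $16q/(15p)$.*

*Proof.* Choose adaptively orthonormal vectors $b_1,\dots,b_q$ with $w_r\in\operatorname{span}\{b_1,\dots,b_r\}$. Given the first $r-1$ numbers $\langle b_i,v\rangle$, the remaining component of $v$ is rotationally invariant. These $q$ numbers are thus distributed as the first $q$ coordinates of $v$, and their sum of squares has mean $q/p$. The event in question forces this sum above $15/16$, and Markov's inequality applies. □

## 3 Method based on Recursive Pattern Moves

A move of level $k+1$ consists of two moves of level $k$. Before computing the second one, the method spends one evaluation on repeating the first.

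**Algorithm 1.** Finite Differences with Recursive Pattern Moves

**Step 0.** Given $x_0$, $L$ and $\epsilon$, set $\mu=\epsilon^2/(32L)$, $\sigma_k=2^{-k}L/8$ for $k\ge0$, and $J:=1$.

**Step 1.** Set $d_k=(2-k/J)2^k\mu$ for $k=0,\dots,J$.

**Step 2.** Set $x_J=x_{J-1}+\mathrm{Move}(x_{J-1},J)$ and $J:=J+1$, and go to Step 1.

*Procedure* $\mathrm{Move}(x,0)$. Compute $g$ by (4). If $\|g\|\le3\epsilon/4$, stop the whole algorithm with output $x$. Otherwise, evaluate $f(x+s)$ for $s=-\epsilon g/(2L\|g\|)$ and return $s$.

*Procedure* $\mathrm{Move}(x,k+1)$. Compute $s_1=\mathrm{Move}(x,k)$ and set $y=x+s_1$. If

$$f(y)-f(y+s_1)\ge\sigma_k\|s_1\|^2+d_k, \tag{6}$$

return $2s_1$. Otherwise, compute $s_2=\mathrm{Move}(y,k)$ and return $s_1+s_2$.

**Remark 3.1.** *Algorithm 1 uses neither $G$ nor $\Delta$.*

Within a call of level $k$, each call of level $0$ has an address in $\{0,1\}^k$, where $0$ marks a first recursive call and $1$ marks a second. Given $\delta>0$, define the *weight* of the level-$k$ call by

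$$W=\mu\sum_{\alpha}(1+\delta)^{|\alpha|},$$

where $\alpha$ runs over the addresses actually executed and $|\alpha|$ is the number of ones. The next lemma shows that the decrease in $f$ pays for this weight.

**Lemma 3.2.** *Suppose that A1 and A3 hold and that $0<\delta\le\epsilon/(24G\sqrt J)$. If, in round $J$, a call $\mathrm{Move}(x,k)$ of weight $W$ returns $s$, then*

$$f(x)-f(x+s)\ge\sigma_k\|s\|^2+d_k+W. \tag{7}$$

*Proof.* For $k=0$ the right-hand side is $\mu+2\mu+\mu=\epsilon^2/(8L)$, so Lemma 2.1 applies. Assume (7) at level $k<J$, and let $W_1,W_2$ be the weights of the recursive calls. If (6) holds, then $W=W_1$. Adding (6) to (7) proves the claim, because $2\sigma_k\|s_1\|^2=\sigma_{k+1}\|2s_1\|^2$ and $2d_k\ge d_{k+1}$.

Suppose that (6) fails, so that $W=W_1+(1+\delta)W_2$. Let $\phi(s)=f(y+s)+\sigma_k\|s\|^2$. Then

$$\phi(s_1)>f(y)-d_k\qquad\text{and}\qquad\phi(s_2)\le f(y)-d_k-W_2.$$

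By (7) and A3, $\|s_1\|,\|s_2\|\le G/\sigma_k$. On this ball $\phi$ is $3G$-Lipschitz, whence

$$\|s_1-s_2\|\ge W_2/(3G).$$

Adding (7) for the two calls and using the parallelogram identity, we obtain

$$f(x)-f(x+s_1+s_2)\ge\sigma_{k+1}\|s_1+s_2\|^2+d_{k+1}+W_1+W_2+\left[\frac{\sigma_{k+1}W_2^2}{9G^2}+\frac{2^{k+1}\mu}{J}\right].$$

Since $\sigma_{k+1}2^{k+1}\mu=\epsilon^2/256$, the arithmetic–geometric mean inequality shows that the bracket is at least $\epsilon W_2/(24G\sqrt J)\ge\delta W_2$. □

Most addresses contain many ones, so a bound on the weight leaves room for only a small fraction of them. This gives the upper bound in (3).

**Theorem 3.3.** *Suppose that A1–A3 hold with $G\ge\epsilon$ and $T\ge2$. For every $n\ge1$, Algorithm 1 returns a point satisfying (1) after at most $C\,nT\,e^{-\theta/384}$ function evaluations.*

*Proof.* Let $J_*=\lfloor\log_2(32T)\rfloor+1$. By Lemma 3.2, a completed round $J$ decreases $f$ by at least $2^J\mu$. Since $2^{J_*}\mu>\Delta$, the algorithm stops no later than in round $J_*$. Its output satisfies (1) by Lemma 2.1.

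Take $\delta=\epsilon/(24G\sqrt{J_*})$ and $b=1+(1+\delta)^{-1}$, so that $3/2\le b\le2e^{-\delta/4}$. Every call starts at a point with $f(x)\le f(x_0)$. Hence a completed call has $W\le\Delta=32T\mu$. If it has level $k$ and contains $N_k$ calls of level $0$, Cauchy–Schwarz gives

$$N_k^2\le\frac W\mu\sum_{\alpha\in\{0,1\}^k}(1+\delta)^{-|\alpha|}\le32T\,b^k.$$

The run consists of the completed rounds, at most one maximal completed call of each level in the last round, and the final call of level $0$. The total number $N$ of level-$0$ calls therefore satisfies

$$N\le1+2\sum_{k<J_*}\sqrt{32T}\,b^{k/2}\le CTe^{-\delta J_*/8}.$$

At most $\min\{N,2^{J_*+1-k}\}\le(N2^{J_*+1-k})^{1/2}$ calls of level $k$ are started. So (6) is tested at most $C\sqrt{NT}$ times, and the number of evaluations is at most

$$1+(n+1)N+C\sqrt{NT}\le CnTe^{-\delta J_*/16}.$$

Finally, $\delta J_*/16=\epsilon\sqrt{J_*}/(384G)\ge\theta/384$. □

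## 4 Lower Bound for Randomized Methods

Fix an integer $D\ge1$, which will be of order at most $G^2/\epsilon^2$. The construction uses functions $g(y,w)$, with $y\in\mathbb{R}^N$ and $w\in\mathbb{R}^p$, which the method has to increase. They depend on orthonormal vectors $v_i\in\mathbb{R}^p$, indexed by a set $I\subset\{1,\dots,N\}$.

For $j\in I$, let $\Pi_j$ be the projector onto the orthogonal complement of $\{v_i:i\in I,\ i<j\}$. We say that $w$ *hits* $v_j$ if $\|\Pi_jw-v_j\|<1/4$. Let

$$\Omega=\{(y,w):\min_i y_i\ge-2,\ \|w\|\le4\sqrt D\},\qquad Y_j=\{y:|y_i|\le1\text{ for all }i\ge j\}.$$

Below, $C_0\ge200$ is an absolute constant fixed by Lemma 4.2, and $C_1=184+9C_0$.

**Definition 4.1.** Such a family of functions, with Lipschitz gradients, is a *chain of height* $\ell\ge\max\{200D,N\}$ if the following hold.

**P1.** $0\le g\le\ell$ and $\|\nabla g\|\le C_1\sqrt D$. On $\{g>\ell/2\}$, $\|\nabla g\|\le C_0\sqrt D$ and $\nabla g$ is locally $C_0$-Lipschitz.

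**P2.** $\|\nabla g\|\ge1/3$ on $\Omega\cap\{g\le3\ell/4\}$.

**P3.** $\partial g/\partial y_i\ge0$ if $y_i\le-1$, and $\langle\nabla_wg,w\rangle\le0$ if $\|w\|\ge2\sqrt D$. Everywhere, $\langle\nabla_yg,y\rangle\le C_0\ell$.

**P4.** For $j\le N$ and $y\in Y_j$, the value $g(y,w)$ is at most $\ell/2$ and is determined by $y_{\le j}$, $w$ and $v_{\le j}$. If moreover $j\in I$ and $w$ does not hit $v_j$, it is determined by $y_{<j}$, $w$, $v_{<j}$ and $\langle w,v_j\rangle$.

The starting point is a short chain, modelled on [11].

**Lemma 4.2.** *There is a chain with $N=|I|=D$ and height $\ell_0=C_2D$ whose gradient is $C_0$-Lipschitz, where $C_2$ is an absolute constant.*

*Proof.* Choose smooth functions, with first and second derivatives bounded by absolute constants, as follows.

- $\Gamma$ is nondecreasing, equal to $0$ on $(-\infty,2]$ and to $1$ on $[3,\infty)$.
- $\Phi:\mathbb{R}\to[0,6]$ is nondecreasing, with $\Phi'=1$ on $[-2,2]$ and $\Phi'=0$ outside $[-3,3]$.
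- $\psi_B$ vanishes on $(-\infty,1]$, with $0\le\psi_B'\le1$, $\psi_B'=1$ on $[2,B]$ and $\psi_B'=0$ on $[B+1,\infty)$.
- $\chi:\mathbb{R}^p\to[0,1]$ is radial, equal to $1$ for $\|w\|\le1/8$ and to $0$ for $\|w\|\ge1/4$.
- $H:\mathbb{R}^p\to[0,6\sqrt D]$ is radial and vanishes near $0$. Its radial derivative lies in $[0,1]$, equals $1$ on $[1/8,5\sqrt D]$, and vanishes beyond $6\sqrt D$.

Put $y_0=4$, $a_i(y)=\sum_{j\le i}\Gamma(y_{j-1})v_j$, $B_i=4$ for $i<D$, and $B_D=100D$. Define

$$g=K_2\sum_{i=1}^D\psi_{B_i}(y_i)+\sum_{i=1}^D\Gamma(y_{i-1}-1)\Phi(y_i)\chi(w-a_i)+K_1\left(6\sqrt D-H(w-a_D)\right).$$

The terms of the middle sum have disjoint supports. Indeed, on the support of term $i$ we have $\Gamma(y_{i-1})=1$, so $\|a_i-a_{i'}\|\ge1$ for $i'<i$. By orthonormality, the first two derivatives of each $a_i$ are bounded by absolute constants. The same is therefore true of the middle sum.

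Let $K_0$ bound the gradient of that sum, and set $K_1=K_0+1$ and $K_2=6+K_1+K_1\sup\Gamma'$. All terms other than $K_2\psi_{B_D}(y_D)$ add up to a number in $[0,11K_2D]$. With $\ell_0=111K_2D$ we thus have $0\le g\le\ell_0$. Moreover $g\le\ell_0/2$ if $y_D\le1$, and $g>3\ell_0/4$ if $y_D>B_D$. Also $\|\nabla g\|\le C\sqrt D$ and $\|\nabla^2g\|\le C$, so P1 holds for large $C_0$.

For P2, take a point of $\Omega$ with $y_D\le B_D$.

- If $\|w-a_D\|\ge1/8$, then $\|\nabla_wg\|\ge K_1-K_0=1$, because $\|w-a_D\|\le5\sqrt D$.
- If $y_i\in[2,B_i]$ for some $i\ge1$, then $\partial g/\partial y_i\ge1$ by the choice of $K_2$.
- Otherwise, let $j$ be the least index with $y_i<2$ for all $i\ge j$. Then $y_{j-1}\ge4$ and $a_j=a_D$, so $\partial g/\partial y_j\ge\Phi'(y_j)=1$.

For P3, if $y_i\le-1$, then only $\Phi(y_i)$ varies with $y_i$. If $\|w\|\ge2\sqrt D$, the middle sum vanishes and $\langle w-a_D,w\rangle\ge0$. Finally, $|\partial g/\partial y_i|\le C$, and this derivative vanishes for $y_i\ge B_i+1$. Hence $\langle\nabla_yg,y\rangle\le CD$.

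For P4, on $Y_j$ we have $a_D=a_j$. The first sum stops at $j-1$, and the second stops at $j$. The $j$th term of the second sum is nonzero only if $\|w-a_{j-1}-v_j\|<1/4$, which implies that $w$ hits $v_j$. The last term of $g$ involves $v_j$ only through

$$\|w-a_j\|^2=\|w-a_{j-1}\|^2-2\Gamma(y_{j-1})\langle w,v_j\rangle+\Gamma(y_{j-1})^2.\qquad\square$$

The next lemma joins up to $2^D-1$ copies of a chain. It loses a constant factor in $|I|/\ell$ and nothing in the gradient bounds.

**Lemma 4.3.** *Let $g$ be a chain of height $\ell$ with $\lambda$-Lipschitz gradient, and let $m=2^d-1$ with $1\le d\le D$. There is a chain $g^+$ with $|I^+|=m|I|$ and height $\ell^+\in[380m\ell,400m\ell]$, whose gradient has Lipschitz constant at most $\max\{\lambda,9C_0\}+CD/\ell$.*

*Proof.* For $t\ge0$, let $k=k(t)$ be a nearest element of $\{1,\dots,m\}$, and set

$$\varphi(t)=\frac\pi2\min\{1,(10|t-k|-1)_+\},\qquad\beta=\cos^2\varphi,\qquad S(t)=50\int_0^t\sin\varphi.$$

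Then $|\beta'|\le32\sin\varphi$. Choose smooth $\omega,\zeta:\mathbb{R}\to[0,1]$ such that:

- $\omega=0$ on $(-\infty,1/2]$, $\omega=1$ on $[3/4,\infty)$, and $0\le\omega'\le8$;
- $\zeta$ is supported in $[-2/5,2/5]$, $\zeta'=1$ on $[-1/5,1/5]$, and $|\zeta'|\le10$.

For $r\in[0,1]$, define

$$M(t,r)=S(t)+\beta(t)r+\omega(r)\zeta(t-k).$$

This function has a $C$-Lipschitz gradient, and it does not depend on $r$ where $|t-k|\ge2/5$. Its partial derivative $M_t$ is at least $18\sin\varphi+\omega(r)$ if $|t-k|\le1/5$, and at least $40$ otherwise. Consequently,

$$0\le M_t\le92,\qquad\beta\le M_r\le9,\qquad M_t^2+M_r^2\ge1, \tag{8}$$

$$M_t\ge1\ \text{ if }r\ge3/4,\qquad\qquad M_t\le82\sin\varphi\ \text{ and }\ M_r=\beta\ \text{ if }r\le1/2. \tag{9}$$

Take copies $g_1,\dots,g_m$ of $g$. They share $w$, but have separate blocks of variables $y^1,\dots,y^m$ and separate, mutually orthogonal vectors $v_i$. Add variables $z_1,\dots,z_m$, and order the coordinates as $y^1,z_1,y^2,z_2,\dots,y^m,z_m$. The set $I^+$ is the union of the sets $I$ of the copies. With $\tau$ from Lemma 2.2, put

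$$t=\tau(\sqrt D\,z/\ell),\qquad g^+=\ell\,M\big(t,g_{k(t)}/\ell\big),\qquad\ell^+=\ell S(8m).$$

Since $\sin\varphi=1$ outside a set of length $2m/5$, we have $380m\ell\le\ell^+\le400m\ell$. The number of coordinates is $m(N+1)\le\ell^+$. If $t\le m+1/2$, then $g^+\le77m\ell<\ell^+/2$. If $t>m+1/2$, then $g^+=\ell^+-50\ell(8m-t)$. In particular $0\le g^+\le\ell^+$, and $g^+\le3\ell^+/4$ implies $t\le7m$.

Since $t$ and $g_k$ depend on disjoint sets of variables,

$$\|\nabla g^+\|^2=M_t^2\,\|\ell\nabla_zt\|^2+M_r^2\,\|\nabla g_k\|^2,\qquad\|\ell\nabla_zt\|\le2\sqrt D. \tag{10}$$

*Property P1.* If $g_k\le\ell/2$, then (9) and (10) give

$$\|\nabla g^+\|^2\le164^2D(1-\beta)+C_1^2D\beta^2\le C_1^2D.$$

If $g_k>\ell/2$, then $\|\nabla g^+\|\le(184+9C_0)\sqrt D$. On $\{g^+>\ell^+/2\}$ we have $\nabla g^+=50\ell\nabla t$. This has norm at most $100\sqrt D$ and Lipschitz constant at most $10^4\pi D/\ell\le C_0$.

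*Smoothness.* The variation of $\nabla g_k$ enters with the factor $M_r$. It contributes at most $\lambda$ to the local Lipschitz constant where $g_k\le\ell/2$, and at most $9C_0$ elsewhere. The variations of $\nabla t$ and $\nabla M$ contribute at most $CD/\ell$.

*Property P2.* Since $\ell/\sqrt D\ge200$, Lemma 2.2(b) applies on $\Omega\cap\{g^+\le3\ell^+/4\}$. It gives $\|\ell\nabla_zt\|\ge1/\sqrt6>1/3$. If $g_k\le3\ell/4$, then $\|\nabla g_k\|\ge1/3$, and (8) and (10) give the claim. Otherwise $M_t\ge1$ by (9), which suffices.

*Property P3.* The sign conditions are inherited, because $M_t,M_r\ge0$ and $\tau$ is nondecreasing. The inner product in the last condition is at most $92\cdot18m\ell+9C_0\ell\le C_0\ell^+$.

*Property P4.* Suppose that coordinate $j$ belongs to the block $(y^k,z_k)$. On $Y_j$, Lemma 2.2(c) shows that $t\le k+1/10$ and that $t$ depends only on $z_{\le k}$. Thus $g^+\le\ell^+/2$, and later blocks play no role. This settles the case in which coordinate $j$ is $z_k$.

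If coordinate $j$ lies in $y^k$, then $g_k\le\ell/2$. Hence $M(t,g_k/\ell)$ is constant in $t$ for $|t-k|\le1/10$. By the alternative in Lemma 2.2(c), $g^+$ does not depend on $z_k$. It is determined by $z_{<k}$ and the values $g_1,\dots,g_k$. Now P4 follows from P4 for $g_k$, since a hit within the $k$th copy is also a hit in the whole chain. □

The following lemma turns a chain into a hard objective function.

**Lemma 4.4.** *Let $g$ be a chain of height $\ell$ whose gradient has an absolute Lipschitz constant, and let $n\ge C\ell^2\ln\ell$. There is a random function $F:\mathbb{R}^n\to\mathbb{R}$ such that*

$$\|\nabla F\|\le C_3\sqrt D,\qquad\nabla F\text{ is }C_3\text{-Lipschitz},\qquad F(0)-\inf F\le\ell,$$

*with $C_3$ absolute. For any method that makes $Q\le n|I|/200$ evaluations, with probability at least $4/5$, all evaluated points satisfy $\|\nabla F\|>1/50$.*

*Proof.* *Construction.* Let $\varrho$ be the distance from $(y,w)$ to the convex set $\{\min_iy_i\ge-1,\ \|w\|\le2\sqrt D\}$. Let $P=\varrho^2/2$ if $\varrho\le1$, and $P=\varrho-1/2$ otherwise. Then $\nabla P$ is $1$-Lipschitz and has norm $\min\{1,\varrho\}$, which equals $1$ outside $\Omega$.

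Set $f_0=P-g$. By P3, $\langle\nabla P,-\nabla g\rangle\ge0$, so $\|\nabla f_0\|\ge\max\{\|\nabla P\|,\|\nabla g\|\}$. Hence P2 and P4 give

$$\|\nabla f_0(y,w)\|\ge1/3\quad\text{whenever }|y_N|\le1. \tag{11}$$

On $Y_j$, the term $P$ does not depend on $y_{\ge j}$, so the dependence statements in P4 hold for $f_0$ too.

Let $p=\lfloor n/2\rfloor$. Choose independent uniformly random orthonormal systems $(v_i)_{i\in I}$ in $\mathbb{R}^p$ and $U=(u_1,\dots,u_N)$ in $\mathbb{R}^{n-p}$. With $R=100C_0\ell$, define for $(z,w)\in\mathbb{R}^{n-p}\times\mathbb{R}^p$

$$\gamma=\left(1+\frac{\|z\|^2}{R^2}\right)^{-1/2},\qquad y=U^\top(\gamma z),\qquad F(z,w)=f_0(y,w)+\frac1{20}\sqrt{1+\|z\|^2}.$$

The map $z\mapsto\gamma z$ takes values in the ball of radius $R$. Its Jacobian is symmetric with eigenvalues $\gamma$ and $\gamma^3$, and its second derivative is at most $C/R$. Since $R\ge\sqrt D$, the three bounds on $F$ follow.

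Suppose that $|y_N|\le1$. If $\|z\|\le R$, then $\gamma^3>1/3$, and (11) gives $\|\nabla F\|\ge1/9-1/20$. If $\|z\|>R$, then P3 and $\langle\nabla_yP,y\rangle\ge0$ give

$$\frac{\langle\nabla_zF,z\rangle}{\|z\|}\ge\frac{\gamma^2\langle\nabla_yf_0,y\rangle}{\|z\|}+\frac1{20\sqrt2}\ge-\frac1{100}+\frac1{20\sqrt2}.$$

In both cases,

$$|y_N|\le1\quad\Longrightarrow\quad\|\nabla F(z,w)\|>1/50. \tag{12}$$

*A simulated oracle.* By conditioning on its random seed, we may assume that the method is deterministic. Run it against an oracle with a stage counter $j$, initially $1$. In stage $j\le N$, the oracle answers with the formula for $F$, after clipping $y_j$ to $[-1,1]$ and setting $y_{>j}=0$.

- If $j\in I$ and $w$ does not hit $v_j$, the oracle also discloses $\langle w,v_j\rangle$, and the stage continues.
- Otherwise, it discloses $u_j$ (and $v_j$ if $j\in I$) and passes to stage $j+1$.

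The simulation ends after stage $N$. By P4, each answer is determined by the disclosed information.

Call a query in stage $j$ *exceptional* if $|y_i|\ge1$ for some $i\ge j$. Given the past, each $u_i$ with $i\ge j$ is uniform on the unit sphere of a subspace of dimension at least $n/4$. A uniform unit vector $u$ in dimension $d'$ satisfies $\Pr(|\langle u,x\rangle|\ge1)\le2e^{-d'/(2R^2)}$ for $\|x\|\le R$ [1]. The probability of an exceptional query is therefore at most

$$2QNe^{-n/(8R^2)}\le1/10,$$

by $Q\le n\ell$, $N\le\ell$ and the assumption on $n$.

At the start of a stage $j\in I$, the vector $v_j$ is uniform on the unit sphere of the range of $\Pi_j$, which has dimension at least $n/4$. Until a hit occurs, the only information about $v_j$ consists of the numbers $\langle\Pi_jw,v_j\rangle$, which also determine whether a hit has occurred. By Lemma 2.3, the stage ends within $\lfloor n/100\rfloor$ queries with probability less than $1/20$. By Markov's inequality, with probability at least $9/10$, at most $|I|/2$ such stages end this early. In that event, finishing all stages takes more than $n|I|/200$ queries.

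So, with probability at least $4/5$, all $Q$ queries occur in stages $j\le N$ and none is exceptional. By P4 the simulated answers then equal the true ones, so the two runs coincide. Every query has $|y_N|<1$, and (12) applies. □

It remains to choose the parameters.

**Theorem 4.5.** *There are absolute constants $c,C>0$ with the following property. Let $G\ge C\epsilon$, $T\ge C$ and $n\ge CT^2\ln T$. Any randomized method that achieves (1) with probability at least $1/2$ for every $f$ satisfying A1–A3 requires, in the worst case, at least*

$$c\,n\,T^{\,1-C\epsilon^2/G^2}=c\,nT\,e^{-C\theta^2}$$

*function evaluations.*

*Proof.* Assume without loss of generality that $x_0=0$. Start from Lemma 4.2 and apply Lemma 4.3 any number of times. The heights grow geometrically from $C_2D$, so the increments $CD/\ell$ have a bounded sum. All the resulting chains thus satisfy the smoothness hypothesis of Lemma 4.4, with a common constant $C_3\ge1$.

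For $F$ from that lemma, let

$$f(x)=\frac{2500\,C_3\epsilon^2}{L}\,F\left(\frac{Lx}{50\,C_3\epsilon}\right).$$

The gradient of $f$ is $50\epsilon$ times the gradient of $F$ at the corresponding point. Hence A1 holds, and $\|\nabla F\|>1/50$ means $\|\nabla f\|>\epsilon$. Assumptions A2 and A3 hold provided that

$$\ell\le T':=\frac{T}{2500\,C_3}\qquad\text{and}\qquad D\le D':=\left(\frac{G}{50\,C_3\epsilon}\right)^2.$$

Take $D=\min\{\lfloor D'\rfloor,\lfloor T'/C_2\rfloor\}\ge1$. Apply Lemma 4.3 with $d=D$ as long as $400(2^D-1)\ell\le T'$, and let $q$ be the number of applications. Then apply it once more with the largest $d<D$ such that $400(2^d-1)\ell\le T'$, if such a $d\ge1$ exists. Since $2^{d+1}-1\le3(2^d-1)$, the final height lies in $[T'/400,T']$. Each application divides $|I|/\ell$ by at most $400$, and so

$$|I|\ge c\,T\,400^{-q}.$$

If $D=\lfloor T'/C_2\rfloor$, then $\ell_0>T'/2$ and $q=0$. Otherwise $D\ge D'/2$. Each of the first $q$ applications multiplies the height by at least $2^D$, so $q\le(\log_2T)/D\le C\theta^2$. In both cases $|I|\ge cTe^{-C\theta^2}$.

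Count the output of the method as one more evaluation. By Lemma 4.4, a method with at most $n|I|/200-1$ evaluations succeeds with probability at most $1/5$ on the random function $f$. The same then holds for some realization of $f$. □

Theorems 3.3 and 4.5 prove (3), and they locate the threshold.

**Corollary 4.6.** *Over any set of parameters satisfying the conditions of Theorem 4.5, the ratio $FE^*/(nT)$ is bounded away from zero if and only if $(\epsilon/G)\sqrt{\ln T}$ is bounded.*

The same arguments apply when gradients are available.

**Corollary 4.7.** *Under the conditions of Theorem 4.5, if each oracle call returns $f(x)$ and $\nabla f(x)$, then the optimal number of calls lies between $cTe^{-C\theta^2}-1$ and $CTe^{-c\theta}$.*

*Proof.* For the upper bound, take $g=\nabla f(x)$ in Algorithm 1. For the lower bound, let every query end its stage in the proof of Lemma 4.4. At a query that is not exceptional, P4 holds in a neighborhood, so the gradient is also determined by $u_{\le j}$ and $v_{\le j}$. With probability at least $9/10$, the first $N\ge|I|$ queries therefore have $|y_N|<1$, and (12) applies. □

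## 5 Conclusion

This paper studied the exact-value complexity of finding approximate stationary points of smooth nonconvex functions with gradients bounded by $G$. For $n\gtrsim T^2\ln T$, and for $T$ and $G/\epsilon$ above an absolute constant, the $\mathcal{O}(nT)$ bound of finite-difference gradient methods is optimal exactly when $G/\epsilon\gtrsim\sqrt{\ln T}$. Both halves of the result reflect one geometric fact. To defeat extrapolation, a descent path must bend at each of about $\ln T$ scales, and the gradient bound limits the sum of the squared bends.

Three questions remain open. For large $\theta$, the best possible saving lies between $e^{c\theta}$ and $e^{C\theta^2}$, and its order is not determined here. The dimension requirement of Theorem 4.5 is stronger than that of (2), and lower dimensions are not covered. Finally, the stochastic oracle model of [11] is not treated. The saving in Theorem 3.3 is asymptotic, and no claim is made about the practical performance of Algorithm 1.
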